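# Direct Local Pattern Sampling: A Dichotomy for Tame Interestingness Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which interestingness measures in a broad class allow itemsets to be sampled in polynomial time. These *tame* measures have a fixed number of labels, are efficiently computable, and have nonzero values that are polynomially bounded above and below. Their zeros depend only on class proportions and class frequencies and satisfy a mild geometric condition. Unless NP = RP, a tame measure can be sampled, even approximately, if and only if it has no threshold in a monotone direction of the class frequencies. In that case a two-step random procedure followed by rejection samples it exactly. A second dichotomy covers item weights and length constraints. As consequences we obtain exact polynomial-time samplers for χ², information gain, and the Fisher score (made finite on perfectly separating patterns), whereas the positive part of weighted relative accuracy is intractable. For two classes of comparable size, we sample by χ², information gain, and capped Fisher score in time nearly linear in the number of records, provided the mean χ² of the occurring patterns is at least a positive constant.

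## 1. INTRODUCTION

This paper asks for which interestingness measures one can efficiently draw a pattern with probability proportional to its interestingness. Boley, Lucchese, Paurat, and Gärtner [4] showed that this is possible for frequency, area, squared frequency, and discriminativity. Their two-step procedures draw one or two data records and then a pattern determined by them. However, the primary measure in their experiments is the Fisher score, for which they give no sampler. They sample by a substitute and filter afterwards.

This leaves two questions. Can one sample by the measures that are actually used to judge patterns? And where two-step procedures fail, could another method succeed? We answer both for the tame measures defined in Section 2. With $m$ records and $n$ items, the results are as follows.

- **Two-step procedures with rejection are universal for tame measures** (Theorem 11). If a tame measure has no monotone threshold, such a procedure samples it exactly in expected polynomial time. Otherwise no polynomial-time algorithm comes within total variation distance $1/2$, unless NP = RP.
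- **Weights change the criterion** (Theorem 12). If item and length weights are part of the input, the dividing line is the absence of thresholds in *all* directions.
- **The standard two-sided scores can be sampled exactly** (Propositions 6 and 7). Fisher score, χ², and information gain need $O(m^3n)$ expected operations per pattern after $O(m^2n^2)$ preprocessing. For two classes of comparable size, and with the Fisher score capped at a constant, $O(mn(1+\mu^{-1}\log^2 m))$ expected operations suffice after $O(mn^2)$ preprocessing. Here $\mu$ is the mean χ² of the patterns that occur in the data.

After an informal account of the criterion and a review of earlier work, we fix definitions (Sec. 2), present the samplers (Sec. 3), prove hardness and the two dichotomies (Sec. 4), and discuss what remains open (Sec. 5).

### 1.1 Soft and Hard Constraints

One motivation for pattern sampling in [4] is that it replaces hard constraints, such as a minimum frequency, by soft preferences. Our theorems make this distinction precise. Regard a pattern as the point whose coordinates are its frequencies in the classes. A measure has a threshold if, along some line, it is positive at one point and zero on a whole interval. The threshold is monotone if no two frequencies move in opposite directions along that line. Frequencies equal to one are treated separately.

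For tame measures, thresholds are the only obstruction to sampling. Denominators, logarithms, and differences of frequencies do no harm. On the other hand, a threshold need not come from a user parameter. Asking for patterns that are *positively* correlated with a class already creates one.

### 1.2 Related Work

The two-step framework [4] was extended by Boley, Moens, and Gärtner [5], who use coupling from the past to treat products of frequency factors in linear space. Further variants handle length constraints on sequences [6], measures for rule diversity [15], and constrained interval patterns [2]. These methods rely on a decomposition of the measure into nonnegative contributions of records or tuples of records.

General measures can be handled by Markov chains [1] or by hashing and constraint solving, as in Flexics [7]. Neither approach has a general polynomial time bound. On the negative side, Boley and Grosskreutz [3] showed that approximately counting frequent sets is intractable, which also rules out sampling them. We know of no earlier classification of measures by sampling complexity, and of no earlier exact polynomial-time itemset sampler for Fisher score, χ², or information gain.

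Several of our tools are known. Dividing by the number of covering sets is from Karp, Luby, and Madras [10]. Lemma 2 is the real-valued form of a bound of Karpinski and Luby [11] for polynomials over GF(2). Sampling through conditional sums and amplifying solutions in hardness proofs are standard [9], and the former is also used for mixtures with negative coefficients [12]. Discarding candidates by confidence bounds on a subsample follows Scheffer and Wrobel [14]. We remove the resulting bias with a Bernoulli factory [8, 13].

## 2. PRELIMINARIES

Let $E=\{e_1,\dots,e_n\}$ be a set of items. A **dataset** is a bag of $m\ge2$ **records** $D\subseteq E$, divided into nonempty classes of sizes $m_1,\dots,m_c$. The number $c$ is fixed unless stated otherwise, and $c=1$ is the unsupervised case. The **class proportions** are $p_i=m_i/m$.

For a **pattern** $F\subseteq E$, let $s_i(F)$ be the number of records of class $i$ that contain $F$. The **frequency vector** $x(F)$ has coordinates $x_i(F)=s_i(F)/m_i$. Vectors are compared coordinatewise, so $F\subseteq G$ implies $x(F)\ge x(G)$. We write $[\cdot]$ for the indicator of a statement.

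Frequency vectors lie in $Q=([0,1]\cap\mathbb Q)^c$, which we partition into the **faces**
$$Q_I=\{x\in Q: x_i=1\iff i\in I\},\qquad I\subseteq\{1,\dots,c\}.$$
Let $E_I$ be the intersection of all records of the classes in $I$, where an empty intersection is $E$. Then $F\subseteq E_I$ if and only if $x_i(F)=1$ for all $i\in I$.

An **interestingness measure** assigns a number $q(F)\ge0$ to each dataset and pattern. It is **regular** if it has the following properties.

1. It is computable in polynomial time. For irrational values this means to error $2^{-t}$ in time polynomial in $t$ and the input size.
2. For some constant integer $a$, all its nonzero values lie in $[m^{-a},m^a]$.
3. Whether $q(F)=0$ depends only on $p$ and $x(F)$.

Every pair $(p,x)$ occurs in some dataset with a single item. Property 3 therefore defines the **null set** $N_p\subseteq Q$ of vectors at which $q$ vanishes. Other vectors, and the patterns that have them, are called **positive**.

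A regular measure is **tame** if there is a constant $d$ such that, for all $p$ and $I$, at least one of the following holds.

- **(a)** The set $N_p\cap Q_I$ has an interior point relative to $Q_I$.
- **(b)** We have $N_p\cap Q_I=(\{P=0\}\cup A)\cap Q_I$, where $P$ is a real polynomial, membership in $A$ is determined by the signs ($+$, $-$, or $0$) of affine functions $\ell_1,\dots,\ell_r$, and $\deg P+r\le d$.

A **threshold** consists of class proportions $p$ and two points $z,y$ of the same face such that $z\notin N_p$ and, for some $\alpha\in(0,1)$,
$$z+t(y-z)\in N_p\quad\text{for all rational }t\in[\alpha,1].$$
It is **monotone** if $y\le z$ or $y\ge z$.

An **exact sampler** for $q$ runs in expected polynomial time and returns $F$ with probability proportional to $q(F)$. A **weak sampler** runs in expected polynomial time and only has to come within total variation distance $1/2$ of this distribution. In the **weighted** problem the target is $b(F)q(F)$, where
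$$b(F)=\beta(|F|)\prod_{e\in F}w(e)$$
and the nonnegative rationals $\beta(l)$ and $w(e)$ are part of the input. This covers length constraints, and frequency with $\beta(l)=l$ gives area. We always assume that the target is not identically zero.

Explicit operation counts charge unit cost for arithmetic and random draws. Claims of polynomial time also hold in the bit model, where a coin of computable bias is flipped by comparing increasingly precise approximations with a random binary expansion.

Finally, let $\bar x=\sum_ip_ix_i$, and let the between-class and within-class variations be
$$B=\sum_im_i(x_i-\bar x)^2,\qquad W=\sum_im_ix_i(1-x_i).$$
They satisfy $B+W=m\bar x(1-\bar x)$. The **Fisher score**, the **χ² statistic**, and the **information gain** are
$$q_{\rm fish}=\frac B{\max(W,1/2)},\qquad q_{\rm chi}=\frac B{\bar x(1-\bar x)},\qquad q_{\rm ig}=\sum_ip_i\,\mathrm{KL}(x_i\|\bar x),$$
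and all three are zero if $B=0$. Since $W>0$ implies $W\ge1/2$, our Fisher score agrees with that of [4] wherever the latter is defined. Here KL is the divergence of Bernoulli distributions, for which we use the standard bounds
$$2(u-v)^2\le\mathrm{KL}(u\|v)\le\frac{(u-v)^2}{v(1-v)}.\tag{1}$$

## 3. SAMPLING ALGORITHMS

A measure need not be a polynomial in the frequencies. If it has no thresholds, however, polynomials can still certify that it is positive. The following lemma is the basis of both dichotomies.

**LEMMA 1.** *Let $q$ be tame without a monotone threshold, and let $z\in Q_I\setminus N_p$. There is a polynomial $P_z$ of degree at most $d$ with $P_z(z)\neq0$ that vanishes at every $y\in N_p\cap Q_I$ with $y\le z$ or $y\ge z$. If $q$ has no threshold at all, then $P_z$ vanishes on all of $N_p\cap Q_I$.*

PROOF. We first exclude case (a). In that case $N_p\cap Q_I$ contains the rational points of a box with a nondegenerate interval in each coordinate $i\notin I$. Enlarge one of these intervals to $[0,1)$. If the enlarged box contained a positive point, moving along that coordinate into the interior of the old interval would give a monotone threshold. So the enlarged box is null as well. Doing this for each coordinate in turn shows $Q_I\subseteq N_p$, which contradicts $z\notin N_p$.

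Thus case (b) holds, and $P(z)\ne0$. Put
$$P_z=P\cdot\prod_{j:\ \ell_j(z)\neq0}\ell_j .$$
Suppose that $y\in N_p\cap Q_I$ and $P_z(y)\ne0$. Then $y\in A$. Moreover, each $\ell_j$ is either nonzero at $y$ or zero at both $y$ and $z$. All signs are therefore constant on the segment from $z$ to $y$ in a neighborhood of $y$. The rational points of that neighborhood lie in $A\cap Q_I$, so $z$ and $y$ form a threshold. Both claims follow. □

Polynomials are useful because $[F\subseteq D]\,[F\subseteq D']=[F\subseteq D\cap D']$. A polynomial of degree at most $d$ in $x(F)$ is thus a linear combination of at most $(m+1)^d$ indicators $[F\subseteq G]$, where each $G$ is an intersection of at most $d$ records.

### 3.1 Measures without Monotone Thresholds

**Algorithm 1** Universal Two-Step Sampling

```
Require: dataset, tame measure q without monotone threshold
Returns: random set F with probability proportional to q(F)

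1. let 𝒢 be the family of distinct sets G = E_I ∩ D_1 ∩ ... ∩ D_j
   with q(G) > 0, for I ⊆ {1,...,c}, 0 ≤ j ≤ d, records D_1,...,D_j
2. draw G from 𝒢 with probability proportional to 2^|G|
3. draw a subset F of G uniformly
4. let cov(F) be the number of members of 𝒢 that contain F
5. return F with probability q(F) / (m^a cov(F)); otherwise go to 2
```

Steps 2 and 3 are the frequency sampler of [4], applied to the derived dataset $\mathcal G$. Two facts have to be shown: $\mathcal G$ covers every positive pattern, and each member of $\mathcal G$ has many positive subsets. For the second fact we use that a short sum of indicators cannot cancel almost everywhere (cf. [11]).

**LEMMA 2.** *Let $f(H)=\sum_G\lambda_G[H\subseteq G]$ be a real linear combination of at most $M$ indicators with $G\subseteq U$. If $f(U)\ne0$, then $f$ is nonzero on at least $2^{|U|}/M$ subsets of $U$.*

PROOF. We use induction on $|U|$, the case $U=\emptyset$ being clear. Fix $e\in U$ and let $U'=U\setminus\{e\}$. For $H\subseteq U'$ put
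$$f_1(H)=\sum_{G\ni e}\lambda_G[H\subseteq G\setminus\{e\}],\qquad f_0(H)=\sum_{G\not\ni e}\lambda_G[H\subseteq G].$$
Then $f(H\cup\{e\})=f_1(H)$ and $f(H)=f_1(H)+f_0(H)$. In particular $f_1(U')\neq0$.

If $(f_1+f_0)(U')\ne0$, apply the induction hypothesis to $f_1$ and to $f_1+f_0$ and add the two counts. Otherwise $f_0(U')\ne0$. One of $f_0,f_1$ has at most $M/2$ terms and is hence nonzero on at least $2^{|U'|}/(M/2)$ sets $H$. For each such $H$, at least one of $f(H)$ and $f(H\cup\{e\})$ is nonzero. □

**PROPOSITION 3.** *If $q$ is tame and has no monotone threshold, then Algorithm 1 is an exact sampler for $q$. Its expected number of rounds is at most $4^cm^{2a}(m+1)^{2d}$.*

PROOF. Let $M=(m+1)^d$. Then $|\mathcal G|\le2^cM$, so step 1 and each round take polynomial time.

*Covering.* Let $F$ be positive, and let $z=x(F)\in Q_I$. Then $F\subseteq E_I$. For $H\subseteq E_I$ expand
$$P_z(x(H))=\sum_G\lambda_G[H\subseteq G],$$
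where the $G$ are distinct intersections of $E_I$ with at most $d$ records and all $\lambda_G$ are nonzero. The sum is nonzero at $F$, so some $G$ contains $F$. Take an inclusion-maximal such $G$. Then $P_z(x(G))=\lambda_G\ne0$. From $F\subseteq G\subseteq E_I$ we get $x(G)\le z$ and $x(G)\in Q_I$. By Lemma 1, $G$ is positive and so belongs to $\mathcal G$.

*Density.* Let $G\in\mathcal G$, and now let $z=x(G)\in Q_I$. For each $i\notin I$ choose an item of $G$ that is missing from some record of class $i$. Let $C$ be the set of these at most $c$ items, and let $U=G\setminus C$. For every $H\subseteq U$, the vector $x(H\cup C)$ lies in $Q_I$ and is at least $z$.

By Lemma 1, $H\cup C$ is therefore positive whenever $f(H)=P_z(x(H\cup C))$ is nonzero. The function $f$ is a combination of at most $M$ indicators on $U$, and $f(U)=P_z(z)\neq0$. By Lemma 2, $G$ has at least $2^{|G|-c}/M$ positive subsets.

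*Distribution.* Let $Y=\sum_{G\in\mathcal G}2^{|G|}$. By the covering property, a round returns each pattern $F$ with probability $q(F)/(m^aY)$, so the output is exact. Let $g$ be the largest size of a member of $\mathcal G$. Then $Y\le2^cM2^g$, and the density property gives $\sum_Fq(F)\ge m^{-a}2^{g-c}/M$. The expected number of rounds is $m^aY/\sum_Fq(F)\le4^cm^{2a}M^2$. □

### 3.2 Item and Length Weights

**Algorithm 2** Sampling from Signed Sums

```
Require: weights b, function f(F) = Σ_{j≤M} λ_j [F ⊆ G_j] with f ≥ q
Returns: random set F with probability proportional to b(F) q(F)

1. compute the tables T_j defined below
2. set H = ∅; for t = 1,...,n:
      add e_t to H with probability Z_t(H ∪ {e_t}) / Z_{t-1}(H)
3. return H with probability q(H) / f(H); otherwise go to 2
```

Lemma 2 fails under length constraints. The function $\prod_{i\le r}(1-[F\subseteq E\setminus\{e_i\}])$ has $2^r$ terms, but it is nonzero on only one of the $\binom nr$ patterns of length $r$. We therefore carry out the cancellations inside the sampler, by allowing negative coefficients $\lambda_j$. Define
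$$T_j(n,l)=\beta(l),\qquad T_j(t-1,l)=T_j(t,l)+[e_t\in G_j]\,w(e_t)\,T_j(t,l+1),$$
where the recursion applies for $0\le l<t$. For $H\subseteq\{e_1,\dots,e_t\}$ let
$$Z_t(H)=\Big(\prod_{e\in H}w(e)\Big)\sum_{j:\ H\subseteq G_j}\lambda_jT_j(t,|H|).$$

**LEMMA 4.** *Algorithm 2 has the stated output distribution. It uses $O(Mn^2)$ operations in step 1, and $O(Mn)$ operations and one evaluation of $q$ per round. The expected number of rounds is $\sum bf/\sum bq$.*

PROOF. By backward induction, $T_j(t,l)$ is the sum of $\beta(l+|H'|)\prod_{e\in H'}w(e)$ over all $H'\subseteq G_j\cap\{e_{t+1},\dots,e_n\}$. Hence $Z_t(H)$ is the sum of $b(F)f(F)$ over all $F$ with $F\cap\{e_1,\dots,e_t\}=H$. These sums are nonnegative, and the probabilities in step 2 telescope to $b(F)f(F)/\sum bf$. Step 3 is ordinary rejection. Maintaining the list of indices $j$ with $H\subseteq G_j$ gives the operation counts. □

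**PROPOSITION 5.** *Every tame measure without thresholds has an exact sampler for the weighted problem.*

PROOF. For each face $Q_I$, list the count vectors $s\in\prod_i\{0,\dots,m_i\}$ whose frequency vector lies in $N_p\cap Q_I$. There are at most $(m+1)^c$ candidates, and each is tested by evaluating $q$ on a dataset with one item.

The polynomials in $s$ of degree at most $d$ that vanish on this list form the kernel of an integer matrix with a constant number of columns and entries at most $m^d$. By Cramer's rule we can compute a basis of the kernel with integer coefficients of magnitude $m^{O(1)}$. Let $\Phi_I$ be the sum of the squares of the basis polynomials. It vanishes at the null count vectors of the face. By Lemma 1 it is nonzero at the positive ones. Put
$$f(F)=m^a\sum_I[F\subseteq E_I]\;\Phi_I(s(F))\prod_{i\notin I}(m_i-s_i(F)).$$
Only the face containing $x(F)$ can contribute. So $f(F)=0$ if $q(F)=0$, and $m^a\le f(F)\le m^{O(1)}$ otherwise. This gives $q\le f\le m^{O(1)}q$. Expanding $f$ yields polynomially many indicators, and Lemma 4 applies. □

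For the standard scores, the between-class variation is a suitable choice of $f$.

**PROPOSITION 6.** *For any number of classes and any weights $b$, one can sample exactly by $b\,q_{\rm fish}$, $b\,q_{\rm chi}$, or $b\,q_{\rm ig}$ with $O(m^2n^2)$ operations of preprocessing and $O(m^3n)$ expected operations per pattern.*

PROOF. The identity $B=\sum_is_i^2/m_i-(\sum_is_i)^2/m$ writes $B$ as a combination of $m^2$ indicators. If $B>0$, then $1/(2m)\le\bar x(1-\bar x)\le1/4$. Together with $W\le m/4$ and (1), this gives
$$q_{\rm fish}/B\in[4/m,\,2],\qquad q_{\rm chi}/B\in[4,\,2m],\qquad q_{\rm ig}/B\in[2/m,\,2].$$
Algorithm 2 with $f=2B$, or $f=2mB$ for χ², therefore needs at most $m$ rounds in expectation. □

### 3.3 Nearly Linear Time

We now consider two classes with $p_1,p_2\ge\rho$ for a constant $\rho>0$. The running time will depend on the mean χ² of the occurring patterns,
$$\mu=\sum_Fb(F)\,q_{\rm chi}(F)\Big/\sum_{F:\ \bar x(F)>0}b(F).$$
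To calibrate this quantity, note that under a random permutation of the labels every pattern with $0<\bar x<1$ has expected χ² equal to $m/(m-1)$. Among such patterns, a mean far below one indicates labels that are much more evenly balanced than chance would make them.

Let $\psi(u)=(\sqrt u,\sqrt{1-u})$. For a pattern put $\sigma=x_1+x_2$ and $h=\|\psi(x_1)-\psi(x_2)\|_2$. From $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$ and $|x_1-x_2|\le\min(\sigma,2-\sigma)$ we obtain, for $0<\sigma<2$,
$$\frac{(x_1-x_2)^2}{\sigma(2-\sigma)}\le h^2\le\frac{2(x_1-x_2)^2}{\sigma(2-\sigma)}\le2\sigma .$$
For $\sigma\in\{0,2\}$, both $h$ and all three scores vanish. The scores are comparable to $h^2$ for the following reasons.

- We have $q_{\rm chi}/m=p_1p_2(x_1-x_2)^2/(\bar x(1-\bar x))$. Both $\bar x/\sigma$ and $(1-\bar x)/(2-\sigma)$ lie in $[\rho,1]$, so $q_{\rm chi}/m=\Theta(h^2)$.
- Information gain and χ² are symmetric in the label and the pattern indicator. Applying (1) with their roles exchanged gives $2p_1p_2\,q_{\rm chi}/m\le q_{\rm ig}\le q_{\rm chi}/m$.
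- Since $q_{\rm chi}/m=B/(B+W)$, the capped score $\min(q_{\rm fish},\tau)$ lies between $q_{\rm chi}/m$ and $(1+\tau)q_{\rm chi}/m$ for every $\tau\ge1$.

After rescaling, each of the three measures thus satisfies
$$\gamma h^2\le q\le h^2\le2\sigma\tag{2}$$
with a constant $\gamma>0$ depending only on $\rho$ and $\tau$.

The idea is to propose patterns by frequency and to discard most of them after inspecting few records. Occasionally this discards a pattern that should have been kept. The last step compensates for that exactly.

**Algorithm 3** Screened Sampling

```
Require: dataset with two classes, weights b, measure q satisfying (2)
Returns: random set F with probability proportional to b(F) q(F)

1. draw F with probability proportional to b(F) σ(F),
   and draw ξ uniformly from (0,1)
2. if Screen(F,ξ) fails, go to 1
3. scan the dataset; if q(F) < 2ξσ(F), go to 1
4. return F with probability 1/(2(1-δ)), where δ is the probability
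   that Screen(F,ξ) fails; otherwise go to 1

Screen(F,ξ): for k = 1, 2, 4, ... while k ≤ m:
      draw k records with replacement from each class
      let h', σ' be the values of h, σ on this subsample
      let ε = sqrt(L/k), where L = ln(8m²)
      fail if h' + 2ε < sqrt(2ξ) (sqrt(σ') - 2ε)
   pass
```

**PROPOSITION 7.** *Fix $\rho>0$ and $\tau\ge1$, and consider two classes of proportions at least $\rho$. Let $q$ be $q_{\rm chi}$, $q_{\rm ig}$, or $\min(q_{\rm fish},\tau)$. After $O(mn^2)$ operations of preprocessing, one can sample exactly by $bq$ with $O(mn(1+\mu^{-1}\log^2m))$ expected operations per pattern.*

PROOF. Rescale $q$ to satisfy (2). For step 1, draw a record $D$ of class $i$ with weight $m_i^{-1}\sum_{F\subseteq D}b(F)$. Then draw a subset of $D$ in proportion to $b$, using the table of Section 3.2 for the single indicator $[F\subseteq D]$. This takes $O(mn^2)$ operations once and $O(n+\log m)$ per round.

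*Accuracy of the screen.* We have $\mathrm{KL}(u\|v)\ge\|\psi(u)-\psi(v)\|^2$. By the Chernoff bound, an empirical frequency $x_i'$ from $k$ records satisfies $\|\psi(x_i')-\psi(x_i)\|\le\varepsilon$ except with probability $2e^{-k\varepsilon^2}$. Call a run of the screen *good* if this holds for both classes at all stages. There are at most $m$ stages, so a run is good except with probability $4me^{-L}=1/(2m)$. In a good run,
$$|h'-h|\le2\varepsilon\qquad\text{and}\qquad|\sqrt{\sigma'}-\sqrt\sigma|\le2\varepsilon.\tag{3}$$
If $q(F)\ge2\xi\sigma$, then $h\ge\sqrt{2\xi\sigma}$ and a good run passes. Thus $\delta\le1/(2m)\le1/4$ whenever step 4 is reached.

*Step 4.* Huber [8, Theorem 1] shows that for $C>1$ and $\eta\in(0,1)$, a coin of unknown bias $\delta\le(1-\eta)/C$ can be turned into a coin of bias $C\delta$ with at most $9.5\,C/\eta$ expected flips. With $C=2$ and $\eta=1/2$, we get a coin of bias $2\delta$ from at most 38 expected fresh runs of the screen. Following the power series method of [13], draw $j\ge0$ with probability $2^{-j-1}$ and accept if $j$ such coins all show heads. The acceptance probability is $\sum_j2^{-j-1}(2\delta)^j=1/(2(1-\delta))$. The expected number of inspected records is $O(m)$.

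*Distribution.* Let $Y=\sum b\sigma$. Since $q\le2\sigma$, a round returns $F$ with probability
$$\frac{b\sigma}Y\int_0^{q/(2\sigma)}\frac{1-\delta}{2(1-\delta)}\,d\xi=\frac{b(F)q(F)}{4Y}.$$

*Cost.* Fix $F$. If $\xi<2h^2/\sigma$, the round inspects $O(m)$ records in expectation. Otherwise $h\le\frac12\sqrt{2\xi\sigma}$, and step 4 is not reached. By (3), in a good run the left side of the test is at most $h+4\varepsilon$ and the right side is at least $\sqrt{2\xi\sigma}-6\varepsilon$. So the screen fails once $k>200L/(\xi\sigma)$, and the round inspects $O(\min(m,L/(\xi\sigma)))$ records. Runs that are not good add $O(1)$ in expectation.

Integrating over $\xi$ gives $O((mh^2+\log^2m)/\sigma)$ inspections. Average this over $F$ and divide by the success probability of a round. By Wald's identity, the expected number of inspections per output is
$$O\left(\frac{m\sum bh^2+\log^2m\sum_{\sigma>0}b}{\sum bq}\right)=O\left(m+\frac{m\log^2m}\mu\right).$$
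Each inspection costs $O(n)$. The expected number of rounds is $4Y/\sum bq=O(m/\mu)$, so step 1 also stays within the bound. □

## 4. CLASSIFICATION

It remains to show that the thresholds excluded in Section 3 make sampling intractable. This direction requires only regularity.

### 4.1 Hardness of Thresholds

We first construct datasets with prescribed frequencies, and then turn a threshold into a long run of null points next to a positive one.

**LEMMA 8.** *Fix $p$. Let $u_0$ and $u_S$, for $S$ in a family of subsets of $E$, be nonnegative rational vectors with common denominator $\Lambda$ whose sum is at most one in each coordinate. One can construct a dataset with proportions $p$ and $O(\Lambda)$ records such that*
$$x(F)=u_0+\sum_Su_S\,[F\cap S=\emptyset]\qquad\text{for all }F\ne\emptyset .$$

PROOF. Choose $m=O(\Lambda)$ with $m\ge 2$ such that each $m_i=p_im$ is a multiple of $\Lambda$. Give class $i$ exactly $m_iu_{0,i}$ copies of $E$ and $m_iu_{S,i}$ copies of each $E\setminus S$. Fill it up with empty records. □

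**LEMMA 9.** *Fix a threshold $p,z,y$ of a regular measure. Given $K\ge1$, one can compute in time polynomial in $K$ a point $u\in Q$ and a positive multiple $v$ of $y-z$, with common denominator $O(K)$, such that*
$$u\notin N_p,\qquad u+v,\dots,u+Kv\in N_p,\qquad u_i+K|v_i|\le1\ \text{ for all }i .$$

PROOF. Let $z,y\in Q_I$. Choose a constant integer $\kappa\ge1/(1-\alpha)$ such that $|y_i-z_i|/\kappa\le1-\max(y_i,z_i)$ for all $i\notin I$. Put $v=(y-z)/(\kappa K)$.

By evaluating $q$ on one-item datasets, find the largest $j\in\{0,\dots,\kappa K\}$ for which $z+jv$ is positive, and let $u=z+jv$. Since $j<\alpha\kappa K$, we have $j+K\le\kappa K$, so the next $K$ points are null. The last inequality follows from the choice of $\kappa$ for $i\notin I$, and from $v_i=0$ for $i\in I$. □

**PROPOSITION 10.** *Let $q$ be regular, and assume NP ≠ RP.*

1. *If $q$ has a monotone threshold, it has no weak sampler.*
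2. *If $q$ has any threshold, it has no weak sampler for the weighted problem, even when the weights only prescribe the pattern length.*

PROOF. We reduce from Independent Set and Clique. Take a graph with vertex set $V$ of size $\nu$ and at least one edge, and a target size $r$ with $2\le r<\nu$. For $R\subseteq V$, let $\mathrm{ed}(R)$ be the number of edges inside $R$. Put $J=\binom r2$ and $t=\nu^2$, and take $u,v$ from Lemma 9 with $K=\nu^6$.

In each case below we prescribe $x(F)$ for $F\neq\emptyset$. The constant term is nonnegative because $u$ and $u+Jv$ lie in $Q$, and the coefficients sum to at most $u_i+K|v_i|$ in coordinate $i$. So Lemma 8 provides a dataset with $m=O(\nu^6)$ records.

*Part 1 with $v\ge0$.* Let $E=V\times\{1,\dots,t\}$, and join two items if their vertices are adjacent. Prescribe
$$x(F)=u+v\cdot(\text{number of joined pairs in }E\setminus F).$$
Let $R(F)$ be the projection of $E\setminus F$ to $V$. A nonempty $F$ is positive exactly if $R(F)$ is independent. Each independent set $R$ arises from $(2^t-1)^{|R|}$ patterns, all nonempty.

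Suppose there is an independent set of size $r$. The patterns for which $R(F)$ is independent and of size at least $r$ have total weight at least $m^{-a}(2^t-1)^r$. All others, including $\emptyset$, have total weight at most $m^a(2^\nu(2^t-1)^{r-1}+1)$.

*Part 1 with $v\le0$.* Use the same items, but let $R(F)$ be the set of vertices none of whose $t$ items lies in $F$. Prescribe
$$x(F)=(u+Jv)+\mathrm{ed}(R(F))\,(-v).$$
Here each edge contributes one set $S$, consisting of the $2t$ items of its endpoints. A nonempty $F$ is null if $\mathrm{ed}(R(F))<J$ and positive if $\mathrm{ed}(R(F))=J$. So among the patterns with $|R(F)|\le r$, the positive ones are exactly those for which $R(F)$ is an $r$-clique. Each $R$ arises from $(2^t-1)^{\nu-|R|}$ patterns.

Suppose there is an $r$-clique. The patterns that yield one have total weight at least $m^{-a}(2^t-1)^{\nu-r}$. All others have total weight at most $m^a2^\nu(2^t-1)^{\nu-r-1}$.

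*Part 2.* Let $E=V$ and $R(F)=V\setminus F$, and allow only patterns of length $\nu-r$. Split $v=v^+-v^-$ into its positive and negative parts. Let $\mathrm{ne}(R)$ be the number of nonadjacent pairs inside $R$, and prescribe
$$x(F)=(u-Jv^-)+\mathrm{ed}(R(F))\,v^++\mathrm{ne}(R(F))\,v^- .$$
For allowed patterns $\mathrm{ed}+\mathrm{ne}=J$, so $x(F)=u+\mathrm{ed}(R(F))\,v$. Hence an allowed pattern is positive exactly if $R(F)$ is an independent set of size $r$.

*Conclusion.* In all three cases, if the instance has a solution and $\nu$ is large enough, then $R(F)$ is a solution with probability at least $9/10$ under the target distribution. Run the weak sampler for ten times its expected time bound, and check whether its output yields a solution. This accepts solvable instances with probability at least $9/10-1/2-1/10$ and never accepts unsolvable ones. Thus NP = RP. □

### 4.2 The Dichotomies

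Propositions 3 and 10 give the main result.

**THEOREM 11.** *Let $q$ be tame, and assume NP ≠ RP. The following are equivalent.*

1. *The measure $q$ has a weak sampler.*
2. *Algorithm 1 is an exact sampler for $q$.*
3. *The measure $q$ has no monotone threshold.*

Propositions 5 and 10 give its weighted counterpart.

**THEOREM 12.** *Let $q$ be tame, and assume NP ≠ RP. The following are equivalent.*

1. *The measure $q$ has a weak sampler for patterns of a length given in the input.*
2. *The measure $q$ has an exact sampler for arbitrary item and length weights.*
3. *The measure $q$ has no threshold.*

In both theorems, the implication from 3 to 2 needs no complexity assumption.

The criteria are easy to apply. If every $N_p$ is the zero set of a polynomial of bounded degree, there is no threshold, because a polynomial that vanishes at infinitely many points of a line vanishes on the whole line. This gives the tractable rows of Table 1. The other rows list a monotone threshold for equal class proportions. Weighted relative accuracy is $\mathrm{WRAcc}=p_1p_2(x_1-x_2)$.

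| Measure | Null set or threshold | Sampling |
|---|---|---|
| fixed positive power of frequency | $\bar x=0$ | tractable |
| discriminativity [4] | $x_1(1-x_2)=0$ | tractable |
| confidence or F-score for class 1 | $x_1=0$ | tractable |
| Fisher score, χ², information gain, absolute WRAcc | $x_1=x_2$ | tractable |
| frequency restricted to $\bar x\ge\theta$, one class (cf. [3]) | $z=\theta,\ y=0$ | hard |
| positive part of WRAcc | $z=(\frac12,0),\ y=(\frac12,\frac34)$ | hard |
| frequency restricted to $x_2=0$ (jumping emerging patterns) | $z=(\frac12,0),\ y=(\frac12,\frac34)$ | hard |
| χ² restricted to $q_{\rm chi}\ge\theta m$ | $z=(\frac{2\theta}{1+\theta},0),\ y=(0,0)$ | hard |

**Table 1:** Standard measures, with fixed rational $\theta\in(0,1)$ and the convention $0/0=0$. Each verdict holds with and without weights. Hardness assumes NP ≠ RP.

The behavior of WRAcc is general. Let $g$ be any two-class score that has the sign of $x_1-x_2$ and for which $|g|$ is regular. Then $|g|$ has null set $x_1=x_2$ and can be sampled exactly. In contrast, $\max(g,0)$ has the threshold listed for WRAcc and has no weak sampler unless NP = RP.

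The two dichotomies also differ from each other. Let $q$ be zero if $x_1+x_2=1$ and $x_1\le1/2$, and one otherwise. A monotone segment meets this null set at most once, so Algorithm 1 samples $q$ exactly. But $z=(3/4,1/4)$ and $y=(1/4,3/4)$ form a threshold, so prescribing the length makes sampling hard.

## 5. CONCLUSION

We classified the tame measures by the complexity of sampling itemsets, with and without weights. Unless NP = RP, a two-step procedure with rejection samples every tame measure that any polynomial-time method can sample in the unweighted setting. The tractable measures include the Fisher score, so the primary measure of [4] can itself serve as the sampling distribution.

The exponent in the general result depends on the measure and can be large, and we have not evaluated the algorithms experimentally. It is open whether the nearly linear bound of Proposition 7 can be achieved without the dependence on $\mu$. The classification also leaves out measures with an exponential range of values, thresholds on absolute counts, and thin curved null sets such as an arc of a circle.
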